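\documentclass[times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{csquotes}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\hc}{\text{h.c.}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\lbop}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\opu}{\boldsymbol{U}}
\newcommand{\opg}{\boldsymbol{G}}
\newcommand{\opk}{\boldsymbol{K}}
\newcommand{\opc}{\boldsymbol{C}}
\newcommand{\opr}{\boldsymbol{R}}
\newcommand{\opv}{\boldsymbol{V}}
\newcommand{\opz}{\boldsymbol{Z}}
\newcommand{\opgam}{\boldsymbol{\Gamma}}
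\newcommand{\opsig}{\boldsymbol{\sigma}}
\newcommand{\oprho}{\boldsymbol{\rho}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{HS}}
\newcommand{\eqrefn}[1]{Eq.~\eqref{#1}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the optimality theorem for\\
stochastic dynamical low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of a theorem of Cao and Lu. The theorem
identifies a rank-$r$ diffusion that best reproduces, at each instant and in
Hilbert-Schmidt norm, the rate of change of the second moment of a stochastic
differential equation on $\CC^n$. As in the original, the expectations involved
are finite and the second moment of the reduced variable is invertible. The proof
consists of two matrix identities. It uses no stationarity condition, no time
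discretization and no tangent space projection formula. Under the same assumptions,
we show that the minimizer remains optimal in every unitarily invariant norm, and
we recover the commuting diagram for diffusive unravelings of Lindblad equations,
along sufficiently integrable solutions.
\end{abstract}

\end{frontmatter}

\section{Introduction}

High-dimensional Fokker-Planck and Lindblad equations are often solved by sampling
a stochastic differential equation (SDE)
\begin{equation}\label{eqn::sde}
  \ud X_t = a(X_t,t)\ud t + \sum_{j=1}^N b_j(X_t,t)\ud W_j, \qquad X_t\in\CC^n,
\end{equation}
where the $W_j$ are independent real standard Brownian motions. In the quantum
case the SDE is called an unraveling \cite{Gisin92}, and its second moment
$\ee[X_tX_t^\dagger]$ is the density matrix. When $n$ is so large that even the
samples are expensive, one may confine them to a moving subspace of dimension
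$r\ll n$. This raises the following question:
\begin{displayquote}
  How should the subspace move, and which SDE should be solved inside it, so that
  the rate of change of the second moment is as close as possible to the one
  prescribed by \eqrefn{eqn::sde}?
\end{displayquote}
Cao and Lu \cite[Theorem~1]{CaoLu18} answered it under the assumption that the
$r\times r$ second moment of the reduced variable is invertible. They obtained an
explicit coupled ODE-SDE system, the stochastic dynamical low-rank approximation
(SDLR), together with the exact value of the minimal error. The SDLR system differs
from the dynamically orthogonal (DO) equations \cite{Sapsis09,KNZ25} in that the
noise takes part in moving the subspace.

We know of two derivations of this system in the literature. The original proof
takes the first variation of the squared error, tests a commutator against
perturbations built from a completed orthonormal basis, solves for the motion of
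the subspace, and substitutes the result back into the error before choosing the
other coefficients. More recently, Kazashi, Nobile and Zoccolan
\cite[Section~2]{KNZ26} reached the same equations for real SDEs. They take an
Euler-Maruyama step, differentiate the squared distance between two Gram matrices,
and pass informally to the limit of small time steps. A third route is suggested
by the deterministic theory. One would describe the tangent space to the matrices
of rank $r$, apply the projection formula of Koch and Lubich \cite{Lubich07} in its
positive semidefinite version \cite{LeBris13,BLB24}, and then find SDE coefficients
that realize the projected matrix equation.

Our purpose is to show that these steps can be omitted. Let $\PP$ be the orthogonal
projection onto the current subspace, let $\QQ=\id-\PP$, and let $\opgam$ be the
averaged covariance of the noise. The whole argument is contained in the splitting
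\begin{equation}\label{eqn::split}
  \opgam = \PP\opgam\PP + \bigl(\QQ\opgam\PP+\PP\opgam\QQ\bigr) + \QQ\opgam\QQ .
\end{equation}
The projected noise supplies the first term. The change made to the drift supplies
the second. No dynamics confined to the subspace can supply any part of the third,
which is therefore the minimal error. This proves the theorem in full
(Theorem~\ref{thm::main}), with It\^o's product rule as the only outside input.

The formulas are those of \cite{CaoLu18}, and the role of the $\QQ$-$\QQ$ block is
not our discovery. That block is the residual of the projection in \cite{Lubich07},
and it appears in the last part of the proof in \cite{CaoLu18}, after the motion of
the subspace has been fixed by stationarity. That the second moment of a low-rank
diffusion moves tangentially to the rank-$r$ matrices is checked for the DO
equations in \cite[Section~2.2]{KNZ25}. Our contribution is the shortcut: we read
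off this block for all competitors at the outset, and then show by a one-line
cancellation, \eqrefn{eqn::cancel}, that the SDLR coefficients leave nothing else.

Section~\ref{sec::setup} states the minimization problem.
Section~\ref{sec::main} proves the theorem, and then shows that, under the same
assumptions, the minimizer survives a change of norm and a larger class of
competitors. Section~\ref{sec::unravel} deduces the second main result of
\cite{CaoLu18}, on Lindblad equations, and Section~\ref{sec::conclusion} concludes.

In what follows, matrices are written in bold, except for the projections $\PP$ and
$\QQ$. The Hilbert-Schmidt norm is $\hs{\cdot}$, and $\hc$ stands for the Hermitian
conjugate of the preceding term.

\section{The SDLR minimization problem}\label{sec::setup}

\subsection{Low-rank ansatz}

We look for an approximation $X_{LR,t}=\opu(t)Y_t$, where $\opu(t)$ is a
deterministic $n\times r$ matrix with $\opu^\dagger\opu=\id$ and $Y_t$ takes values
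in $\CC^r$. Write $\theta_t$ and $\mu_{LR,t}$ for the laws of $Y_t$ and $X_{LR,t}$,
and put $\PP=\opu\opu^\dagger$ and $\QQ=\id-\PP$. The dynamics allowed in
\cite{CaoLu18} are
\begin{equation}\label{eqn::ansatz}
  \dot{\opu}=i\opg\opu,\qquad
  \ud Y = A(Y,t)\ud t+\sum_{j=1}^M B_j(Y,t)\ud W_j,
\end{equation}
where $M$ is arbitrary and $\opg$ is a Hermitian matrix with $\opg=\QQ\opg\PP+\hc$

The minimization takes place at a fixed time $t$, with $\opu=\opu(t)$ and
$\theta_t$ given, so we drop $t$ where possible. Let $y$ have law $\theta_t$ and
let $x=\opu y$. We abbreviate $a=a(x,t)$, $b_j=b_j(x,t)$, $A=A(y,t)$ and
$B_j=B_j(y,t)$. For the problem to make sense, we always assume that
$\abs{y}^2$, $\abs{a}\abs{y}$ and $\abs{b_j}^2$ have finite expectation. We call
$(\opg,A,B_1,\dots,B_M)$ \emph{admissible} if $\opg$ is as above and
$\abs{A}\abs{y}$ and $\abs{B_j}^2$ have finite expectation. Finally, set
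\[
  \opsig:=\ee[yy^\dagger],\qquad \opgam:=\sum_{j=1}^N\ee[b_jb_j^\dagger].
\]

\subsection{Error in the second moment}

By \eqrefn{eqn::ansatz}, the process $X_{LR}=\opu Y$ has drift and diffusion
coefficients
\begin{equation}\label{eqn::ambient}
  \alpha=i\opg\opu y+\opu A,\qquad \beta_j=\opu B_j .
\end{equation}
Let $\gen_t$ and $\gen_{LR,t}$ be the Fokker-Planck operators of $X$ and $X_{LR}$,
so that $\gen_t^*$ and $\gen_{LR,t}^*$ are the generators. With the test function
$f(z)=zz^\dagger$, the quantity to be minimized is
\[
  d_{\mathsf F}\bigl(\gen_{LR,t}\mu_{LR,t},\,\gen_t\mu_{LR,t}\bigr):=\hs{\opc},
  \qquad
  \opc:=\ee\bigl[(\gen_{LR,t}^*f)(x)-(\gen_t^*f)(x)\bigr].
\]
It\^o's product rule reads
$\ud(XX^\dagger)=(\ud X)X^\dagger+X(\ud X)^\dagger+(\ud X)(\ud X)^\dagger$, with
$\ud W_j\ud W_k=\delta_{jk}\ud t$. Its $\ud t$ term gives
\begin{equation}\label{eqn::ito}
  (\gen_t^*f)(x)=ax^\dagger+xa^\dagger+\sum_{j=1}^N b_jb_j^\dagger ,
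\end{equation}
and the same formula holds for $\gen_{LR,t}^*$ with $\alpha,\beta_j,M$ in place of
$a,b_j,N$. Subtracting,
\begin{equation}\label{eqn::residual}
  \opc=\ee\bigl[(\alpha-a)x^\dagger\bigr]+\ee\bigl[x(\alpha-a)^\dagger\bigr]
  +\sum_{j=1}^M\ee\bigl[\beta_j\beta_j^\dagger\bigr]-\opgam .
\end{equation}

\section{Optimal low-rank dynamics for the test function $f(x)=xx^\dagger$}
\label{sec::main}

\begin{theorem}[Cao and Lu {\cite[Theorem~1]{CaoLu18}}]\label{thm::main}
In the setting of Section~\ref{sec::setup}, suppose that $\opsig$ is invertible at
each time $t\in[0,T]$, and define the $n\times r$ matrix
\[
  \opk:=\QQ\bigl(\ee[ay^\dagger]+\opgam\opu\bigr)\opsig^{-1}.
\]
\begin{enumerate}[(i)]
\item The following choice is admissible and gives an optimal low-rank dynamics:
\begin{equation}\label{eqn::choice}
  M=N,\qquad A=\opu^\dagger a,\qquad B_j=\opu^\dagger b_j,\qquad
  \opg=-i\opk\opu^\dagger+\hc
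\end{equation}
\item More precisely, for any given $\opu(t)$ and $\theta_t$, the minimum of
$d_{\mathsf F}(\gen_{LR,t}\mu_{LR,t},\gen_t\mu_{LR,t})$ over all admissible choices
is attained at \eqrefn{eqn::choice} and equals
\[
  \hs{\QQ\opgam\QQ}
  =\Bigl\lVert\sum_{j=1}^N\QQ\,\ee[b_jb_j^\dagger]\,\QQ\Bigr\rVert_{HS}.
\]
\item The resulting evolution equations are
\begin{equation}\label{eqn::system}
\left\{\begin{aligned}
  \ud Y&=\opu^\dagger a(\opu Y,t)\ud t
        +\sum_{j=1}^N\opu^\dagger b_j(\opu Y,t)\ud W_j,\\
  \dot{\opu}&=\QQ\Bigl(\ee\bigl[a(\opu Y,t)Y^\dagger\bigr]
        +\sum_{j=1}^N\ee\bigl[b_j(\opu Y,t)b_j^\dagger(\opu Y,t)\bigr]\opu\Bigr)
        \ee\bigl[YY^\dagger\bigr]^{-1}.
\end{aligned}\right.
\end{equation}
If $r=n$, then $\dot{\opu}=0$ and $X_{LR}$ has the same generator as $X$, so the
original SDE and its Fokker-Planck equation are recovered.
\end{enumerate}
\end{theorem}

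\begin{remark}
Since $\ee[ay^\dagger]=\ee[ax^\dagger]\opu$, the matrix $\opg$ in
\eqrefn{eqn::choice} is exactly the one written in \cite{CaoLu18}. As there, the
theorem concerns optimality at each instant, and makes no assertion about the
existence of solutions to \eqrefn{eqn::system}.
\end{remark}

\begin{proof}
For every admissible choice, $\QQ x=0$ and $\QQ\beta_j=0$. Multiplying
\eqrefn{eqn::residual} by $\QQ$ on both sides therefore leaves
\begin{equation}\label{eqn::lower}
  \QQ\opc\QQ=-\QQ\opgam\QQ,\qquad\text{so that}\qquad
  \hs{\opc}\ge\hs{\QQ\opgam\QQ}.
\end{equation}

Now take the choice in \eqrefn{eqn::choice}. As $\QQ\opk=\opk$ and $\QQ\opu=0$, we
have $\QQ\opg\PP=-i\opk\opu^\dagger$ and $i\opg\opu=\opk$. So the choice is
admissible, and \eqrefn{eqn::ambient} becomes $\alpha=\opk y+\PP a$ and
$\beta_j=\PP b_j$. By the definition of $\opk$,
\begin{equation}\label{eqn::cancel}
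  \ee\bigl[(\alpha-a)x^\dagger\bigr]
  =\bigl(\opk\opsig-\QQ\,\ee[ay^\dagger]\bigr)\opu^\dagger=\QQ\opgam\PP .
\end{equation}
Hence \eqrefn{eqn::residual} reads
\begin{equation}\label{eqn::attained}
  \opc=\QQ\opgam\PP+\PP\opgam\QQ+\PP\opgam\PP-\opgam=-\QQ\opgam\QQ ,
\end{equation}
and the bound in \eqrefn{eqn::lower} is attained. This proves (i) and (ii).

Since $i\opg\opu=\opk$, \eqrefn{eqn::ansatz} is now \eqrefn{eqn::system}. If $r=n$,
then $\PP=\id$ and $\opk=0$, so $\dot{\opu}=0$, $\alpha=a$ and $\beta_j=b_j$. This
proves (iii).
\end{proof}

The proof of the theorem is complete, and nothing below is needed for it. We add two
comments on the motion of the subspace.
\begin{itemize}
\item The formula for $\opk$ need not be guessed, and it is forced. For every
admissible choice, \eqrefn{eqn::residual} gives
$\QQ\opc\opu=(i\QQ\opg\opu-\opk)\opsig$. Equality in \eqrefn{eqn::lower} requires
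$\opc=\QQ\opc\QQ$, hence $i\QQ\opg\opu=\opk$. Thus all minimizers share the same
$\opg$, as was also found in \cite{CaoLu18}.
\item The DO equations, in the form without a separate mean \cite{KNZ25}, are
obtained by deleting the term $\opgam\opu$ from $\opk$. The right side of
\eqrefn{eqn::cancel} is then $0$, so $\opc=\PP\opgam\PP-\opgam$. The squared error
exceeds the minimum by exactly $2\hs{\QQ\opgam\PP}^2$, which is the contribution of
the middle term of \eqrefn{eqn::split}.
\end{itemize}

The ansatz in \eqrefn{eqn::ansatz} restricts the form of $\opg$ and requires $Y$ to
be a diffusion. The next statement shows that neither restriction costs anything,
and that the norm is immaterial. In particular, jumps or signed measures cannot
reduce the instantaneous error.

\begin{proposition}\label{prop::general}
Keep the assumptions of Theorem~\ref{thm::main} and fix $t$. For
$t\le s<t+\delta$, let $\nu_s$ be a finite signed measure on $\CC^n$ with finite
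second moment, concentrated on a linear subspace of dimension at most $r$. Suppose
that $\nu_t=\mu_{LR,t}$ and that $\oprho(s):=\int f\ud\nu_s$ has a right derivative
$\dot{\oprho}$ at $s=t$. Then, for every unitarily invariant norm,
\[
  \bigl\lVert\dot{\oprho}-\ee[(\gen_t^*f)(x)]\bigr\rVert\ge\norm{\QQ\opgam\QQ}.
\]
The residual $\opc$ of the choice in \eqrefn{eqn::choice} has norm equal to this
lower bound.
\end{proposition}

\begin{proof}
We use the standard Schur complement description of matrices of rank $r$. Keep
$\opu=\opu(t)$ and $\QQ$ fixed. For $s$ near $t$, the matrix
$\opu^\dagger\oprho(s)\opu$ is close to $\opsig$, hence invertible. Since $\oprho(s)$
has rank at most $r$, the columns of $\oprho(s)\opu$ span its range, that is,
$\oprho(s)=\oprho(s)\opu\opz$ for some $\opz$. Multiplying by $\opu^\dagger$ on the
left determines $\opz$, and we get
\[
  \QQ\oprho(s)\QQ=\bigl(\QQ\oprho(s)\opu\bigr)
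  \bigl(\opu^\dagger\oprho(s)\opu\bigr)^{-1}\bigl(\opu^\dagger\oprho(s)\QQ\bigr)
  =\mathcal{O}\bigl((s-t)^2\bigr),
\]
because $\QQ\oprho(t)=0=\oprho(t)\QQ$. So $\QQ\dot{\oprho}\QQ=0$. By
\eqrefn{eqn::ito}, the matrix $\opv:=\dot{\oprho}-\ee[(\gen_t^*f)(x)]$ then satisfies
$\QQ\opv\QQ=-\QQ\opgam\QQ$. The reflection $\opr=2\QQ-\id$ is unitary and
$\QQ\opv\QQ=\frac14(\opv+\opr\opv+\opv\opr+\opr\opv\opr)$, so
$\norm{\QQ\opv\QQ}\le\norm{\opv}$. The last assertion is \eqrefn{eqn::attained}.
\end{proof}

\section{Application to unravelings of Lindblad equations}\label{sec::unravel}

Let $\dot{\oprho}=\lbop(\oprho)$ be a Lindblad equation \cite{Lindblad76}; only the
linearity of $\lbop$ will be used. As in \cite{CaoLu18}, \eqrefn{eqn::sde} is an
\emph{unraveling} of it when
\begin{equation}\label{eqn::unravel}
  a(z,t)z^\dagger+za^\dagger(z,t)+\sum_{j=1}^N b_j(z,t)b_j^\dagger(z,t)
  =\lbop(zz^\dagger)\qquad\text{for all } z\in\CC^n,\ t\in[0,T].
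\end{equation}
One can also approximate the Lindblad equation directly, by a matrix
$\oprho_{LR}=\opu\opsig\opu^\dagger$ with $\opsig>0$. The method of Le Bris and
Rouchon \cite{LeBris13}, taken without its trace constraint, leads to
\begin{equation}\label{eqn::lebris}
  \dot{\opsig}=\opu^\dagger\lbop(\oprho_{LR})\opu,\qquad
  \dot{\opu}=\QQ\,\lbop(\oprho_{LR})\,\opu\opsig^{-1}.
\end{equation}
Theorems~4 and~5 of \cite{CaoLu18} say that \eqrefn{eqn::lebris} is the optimal
deterministic low-rank dynamics, and that the SDLR approximation of any unraveling
unravels it. Both follow from \eqrefn{eqn::attained}. We spell out the
integrability needed to take expectations in It\^o's formula.

\begin{theorem}[Commuting diagram, {\cite{CaoLu18}}]\label{thm::commuting}
Assume \eqrefn{eqn::unravel}. Let $(\opu,Y)$ solve \eqrefn{eqn::system} on $[0,T]$,
with $\opu$ absolutely continuous, $\opu^\dagger\opu=\id$, and
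$\opsig=\ee[YY^\dagger]$ invertible. Suppose that $\sup_t\abs{Y_t}^2$ and
$\int_0^T\bigl(\abs{a}\abs{Y_t}+\sum_j\abs{b_j}^2\bigr)\ud t$ have finite
expectation. Then $(\opu,\opsig)$ solves \eqrefn{eqn::lebris}. Moreover, among all
velocities of the product $\opu\opsig\opu^\dagger$, the one given by
\eqrefn{eqn::lebris} is the unique closest to $\lbop(\oprho_{LR})$ in
Hilbert-Schmidt norm.
\end{theorem}

\begin{proof}
Here $\oprho_{LR}=\ee[X_{LR}X_{LR}^\dagger]$. Write $\lbop$ for
$\lbop(\oprho_{LR})$. Averaging \eqrefn{eqn::unravel} gives
$\ee[(\gen_t^*f)(x)]=\lbop$, and hence $\QQ\lbop\QQ=\QQ\opgam\QQ$. The stochastic
integrals in It\^o's formula for $X_{LR}X_{LR}^\dagger$ are martingales, by the
Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities. So by
\eqrefn{eqn::attained}, for almost every $t$,
\[
  \dot{\oprho}_{LR}=\lbop+\opc=\lbop-\QQ\lbop\QQ .
\]
Multiply by $\opu$ on the right. Since $\opu^\dagger\dot{\opu}=0$, this gives
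$\dot{\opu}\opsig+\opu\dot{\opsig}=\lbop\opu$. Applying $\opu^\dagger$ and $\QQ$ on
the left yields the two parts of \eqrefn{eqn::lebris}. They hold at every $t$,
because their right sides are continuous.

Finally, by the product rule, any velocity $\opv$ of $\opu\opsig\opu^\dagger$
satisfies $\QQ\opv\QQ=0$. Therefore
$\hs{\opv-\lbop}^2=\hs{\opv-\dot{\oprho}_{LR}}^2+\hs{\QQ\lbop\QQ}^2$, which is
minimal only for $\opv=\dot{\oprho}_{LR}$.
\end{proof}

\section{Conclusions and outlook}\label{sec::conclusion}

We have reduced the optimality theorem for the SDLR method to two identities. Every
admissible dynamics has $\QQ\opc\QQ=-\QQ\opgam\QQ$, and the SDLR dynamics has
$\opc=-\QQ\opgam\QQ$. When $\opsig$ is invertible, the same block also accounts for
optimality in other unitarily invariant norms and for the link with low-rank
Lindblad equations.

All optimality statements here are local in time. We have not treated the
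well-posedness of \eqrefn{eqn::system}; see \cite{KNZ25} for the DO equations and
\cite[Section~2.4]{KNZ26} for a sketch in the present case. It would be interesting
to know whether an equally short argument exists for test functions of higher degree.

\end{document}
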